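\documentclass[11pt]{article}

\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Price of Adaptation in\\Sobolev-Norm Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine, up to logarithmic factors, which rates a single estimator can
  attain simultaneously in kernel regression, when the error is measured in a
  Sobolev (power) norm and the smoothness, capacity and embedding exponents
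  are unknown. The answer consists of one inequality for each class of
  distributions and one for each pair of classes. For a single class, it shows
  that no estimator improves on the exponent that Fischer and Steinwart proved
  for ridge regression, even in the hard regime, where truncation is known to
  help in $L_2$. For several classes, it shows that one can adapt to smoothness
  and capacity, but not to the embedding exponent: being optimal on one class
  can force the error on another to diverge polynomially. This already happens
  for the Gaussian kernel in the plane, with bounded labels.
\end{abstract}

\section{Introduction}

Guarantees for kernel regression are often stated in a scale of norms that runs
from $L_2$ to the norm of the reproducing kernel Hilbert space (RKHS). For
Sobolev kernels and regular input distributions these are fractional Sobolev
norms, so they control derivatives as well as values. The best known rates in
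this scale are due to \citet{FS20}. They are attained by ridge regression,
tuned using three exponents of the unknown distribution. We ask whether these
rates can be improved, and how much of them survives when the exponents are not
given.

Let $k$ be a measurable kernel on a space $\Xcal$, with $k(x,x)\leq 1$ and a
separable RKHS $H$. Let $P$ be a distribution on $\Xcal\times[-1,1]$, with
marginal $\nu$ and regression function $f_P(x)=\E[y|x]$. An estimator is any
(possibly randomized) map from $n$ i.i.d.\ examples to a measurable function
$\hat f$ on $\Xcal$. The covariance operator
$\Sigma=\E[k(x,\cdot)\otimes k(x,\cdot)]$ has non-zero eigenvalues $\mu_i\leq 1$
and eigenfunctions $e_i\in H$. We normalize them so that $(e_i)$ is orthonormal
in $L_2(\nu)$, and then $(\sqrt{\mu_i}e_i)$ is orthonormal in $H$. For
$s\in[0,1]$, the \emph{power norm} of order $s$ is defined by
\[
\norm{u}_s^2=\sum_i\mu_i^{-s}\inner{u,e_i}_{L_2(\nu)}^2
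\]
if $u$ is in the closed span of $(e_i)$ in $L_2(\nu)$, and is infinite
otherwise. Fix a constant $K\geq 8$. For a triple $\theta=(\alpha,\beta,p)$, let
$\Pcal_\theta$ be the class of distributions satisfying the usual
\emph{embedding}, \emph{source} and \emph{capacity} conditions,\footnote{The
embedding condition is equivalent to $\sum_i\mu_i^\alpha e_i^2(x)\leq K$ almost
everywhere \citep[Theorem 9]{FS20}. Capacity is also commonly expressed as
$\mu_i=O(i^{-1/p})$, or as $\sum_i\mu_i/(\mu_i+t)=O(t^{-p})$. Our version
implies both, and our upper bound uses only the last one, so the choice affects
only constants.}
\[
\norm{u}_{L_\infty(\nu)}^2\leq K\norm{u}_\alpha^2~~\text{for all }u,
\qquad\quad
\norm{f_P}_\beta\leq 1,
\qquad\quad
\sum_i\mu_i^p\leq K .
\]
The embedding condition always holds with $\alpha=1$, and $\beta<1$ allows
$f_P$ to lie outside $H$. The error of an estimator is
$\norm{\hat f-f_P}_\gamma^2$, for a fixed $\gamma\in(0,\beta)$.

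\citet{FS20} show that, up to logarithmic factors, ridge regression with
parameter $n^{-1/\max\{\alpha,\beta+p\}}$ has error of order
\begin{equation}\label{eq:fs}
n^{-r^*_\theta},\qquad\text{where}\qquad
r^*_\theta=\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}} .
\end{equation}
When $\beta<\alpha$, their lower bound has the larger exponent
$(\alpha-\gamma)/(\alpha+p)$, and they point to the optimal rate in this case as
a long-standing problem. The work we know of leaves open both the optimality of
\eqref{eq:fs} in the \emph{hard regime} $\beta+p<\alpha$, and the possibility of
attaining it without knowing $\theta$. It falls into four groups:
\begin{itemize}
  \item \emph{Optimality outside the hard regime:} The rates of
      \citet{CD07} for $f_P\in H$ have been extended to rougher targets by
      \citet{SHS09}, \citet{PRB18} and \citet{FS20}. \citet{ZLL24} drop the
      boundedness of $f_P$, and show that spectral algorithms are then minimax
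      optimal when $\beta+p>\alpha$. In the hard regime, their upper and lower
      bounds differ polynomially.
  \item \emph{Error in $L_2$:} When $\gamma=0$, truncating the predictions to
      $[-1,1]$ can only help. For Mercer kernels on compact domains,
      \citet{JCO19} use this to attain $n^{-\beta/(\beta+p)}$ for every
      $\alpha$, which beats \eqref{eq:fs} in the hard regime. Truncation also
      underlies the data-driven methods of \citet{SHS09}, \citet{CY10} and
      \citet{PG21}. But truncation need not reduce the error in a power norm,
      and may make it infinite.
  \item \emph{Adaptation inside the RKHS:} Balancing principles
      \citep{DPR10,BMM19} tune the regularization from the data, and give
      guarantees in norms stronger than $L_2$. They assume that $f_P\in H$, in
      which case $\alpha$ does not affect \eqref{eq:fs}.
  \item \emph{Lower bounds for restricted outputs:} \citet{Sha15} shows that a
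      learner which must return a linear predictor pays for the norm of the
      best predictor, because a rare instance of large norm may be missing from
      the sample. We use this device of unseen mass in \thmref{thm:pair}. By
      itself it says nothing about unrestricted estimators, and non-linear
      predictors indeed escape that bound \citep{VZ23}.
\end{itemize}

\section{Main Result}

Fix $\kappa\in(0,\gamma]$, and let $\Theta$ be any set of triples satisfying
$\kappa\leq p\leq\alpha\leq 1$ and $\gamma+\kappa\leq\beta\leq 1$. The only role
of $\kappa$ is to make constants uniform over $\Theta$. Throughout, $c$ and $C$
denote positive constants which depend only on $\kappa$ and $K$, and may change
between occurrences.

Given a sample size $n$ and positive numbers $(R_\theta)_{\theta\in\Theta}$, we
say that an estimator \emph{attains $(R_\theta)$ with confidence $1-\delta$} if
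\[
\Pr\left(\norm{\hat f-f_P}_\gamma^2>R_\theta\right)\leq\delta
\qquad\text{for all $\theta\in\Theta$ and all $P\in\Pcal_\theta$.}
\]
We call $(R_\theta)$ \emph{feasible} if for all $\theta=(\alpha,\beta,p)$ and
$\theta'=(\alpha',\beta',p')$ in $\Theta$, not necessarily distinct,
\begin{align}
R_\theta&~\geq~ n^{-\frac{\beta-\gamma}{\beta+p}},\label{eq:single}\\
R_\theta\cdot R_{\theta'}^{\frac{1-b}{b-\gamma}}&~\geq~ n^{-\frac{1-\gamma}{\alpha}},
\qquad\text{where } b=\max\{\beta,\beta'\}.\label{eq:pair}
\end{align}

\begin{theorem}\label{thm:main}
  There is a constant $C$ such that the following hold for every $n$ and every
  $\Theta$ as above.
  \begin{enumerate}
    \item[(a)] Let $k(x,x')=\exp(-\norm{x-x'}^2/2)$ on the unit ball of
        $\ell_2$. If some estimator attains $(R_\theta)$ with confidence $0.9$,
        then $(CR_\theta)$ is feasible. If the domain is the unit disc in
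        $\reals^2$ instead, then $(CR_\theta)$ still satisfies \eqref{eq:pair}.
    \item[(b)] For every kernel, every feasible $(R_\theta)$ and every
        $\delta\in(0,1)$, some estimator attains
        $\left(C\log^C(3n/\delta)\,R_\theta\right)$ with confidence $1-\delta$.
  \end{enumerate}
\end{theorem}

In other words, in the worst case over kernels, rates $n^{-r_\theta}$ are
simultaneously attainable up to logarithmic factors if and only if
\begin{equation}\label{eq:exponents}
r_\theta\leq\frac{\beta-\gamma}{\beta+p}
\qquad\text{and}\qquad
r_\theta+\frac{1-b}{b-\gamma}\,r_{\theta'}\leq\frac{1-\gamma}{\alpha}
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
Both of our questions can be read off from these inequalities:
\begin{itemize}
  \item \emph{The minimax exponent.} For $\Theta=\{\theta\}$,
      \eqref{eq:exponents} says exactly that $r_\theta\leq r^*_\theta$. Thus
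      the exponent in \eqref{eq:fs} is optimal among all estimators, for every
      $\gamma\in(0,\beta)$. In the hard regime it tends to $\beta/\alpha$ as
      $\gamma\to 0$, whereas the larger exponent $\beta/(\beta+p)$ is
      attainable at $\gamma=0$ \citep{JCO19}. So the minimax exponent jumps at
      $L_2$, already for the Gaussian kernel on the disc.
  \item \emph{When adaptation is free.} Suppose that all members of $\Theta$
      share the same $\alpha$, or that all of them satisfy $\alpha\leq\beta$.
      In both cases $r^*_\theta\leq(\beta-\gamma)/\alpha$ and
      $r^*_{\theta'}\leq(b-\gamma)/\alpha$ (in the second case, use
      $r^*_{\theta'}\leq 1-\gamma/\beta'\leq 1-\gamma/b$). Hence $(r^*_\theta)$
      satisfies \eqref{eq:exponents}, and one estimator attains all the minimax
      exponents.
  \item \emph{When it is not.} Let $\theta,\theta'$ share $p$ and $\beta<1$, and
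      suppose that $\alpha>a:=\max\{\alpha',\beta+p\}$. An estimator with the
      rate $n^{-r^*_{\theta'}}$ on $\Pcal_{\theta'}$ must then exceed the rate
      $n^{-r^*_\theta}$ on $\Pcal_\theta$ by a factor of order
      \[
      n^{(1-\beta)\left(\frac1a-\frac1\alpha\right)} .
      \]
      For instance, take $\gamma=1/8$, $\beta=p=1/4$, $\alpha'=1/2$ and
      $\alpha=1$. The minimax rates on $\Pcal_{\theta'}$ and $\Pcal_\theta$ are
      $n^{-1/4}$ and $n^{-1/8}$. Yet any estimator which attains the first has
      worst-case error $\Omega(n^{5/8})$ on $\Pcal_\theta$, where the zero
      function has error at most $1$. Merely keeping the error on
      $\Pcal_\theta$ bounded slows the rate on $\Pcal_{\theta'}$ to
      $n^{-7/48}$.
\end{itemize}

Trade-offs between the risks on two classes are familiar from the estimation of
functionals \citep{Lep90,BL96,CL05}, where they are caused by observation noise.
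Here the distributions behind \eqref{eq:pair} are noiseless, and the cause is
the unknown marginal. This also marks the scope of the theorem. Like
\eqref{eq:fs}, it concerns guarantees which hold over all marginals satisfying
the assumptions. It does not give the minimax rate for each fixed and known
$\nu$, which is the formulation used in the lower bound of \citet{FS20}, and
which can be polynomially easier. Indeed, if $\nu$ is known, then projecting the
estimator of \citet{JCO19} onto the $e_i$ with $\mu_i>n^{-1/(\beta+p)}$ gives
the rate in \eqref{eq:single} for every $\alpha$. We also do not determine the
optimal logarithmic factors.

\section{Proof of \thmref{thm:main}}

We show the necessity of \eqref{eq:pair} and of \eqref{eq:single} by two
different constructions, and then build an estimator for an arbitrary feasible
family. The following facts are immediate from the definitions. The norm
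$\norm{\cdot}_s$ is non-decreasing in $s$, and $H$ is dense in
$\{u:\norm{u}_s<\infty\}$. For $h\in H$ we have
$\norm{h}_\gamma^2=\inner{h,\Sigma^{1-\gamma}h}_H$, and by H\"older's inequality,
$\norm{h}_s\leq\norm{h}_0^{1-s}\norm{h}_H^s$.

Our first lemma shows that for the Gaussian kernel, a small amount of mass on a
segment lets a power norm control the derivative along that segment. A
\emph{segment} is a pair $\sigma=(v,r)$, where $v$ is a unit vector and
$0<r\leq r_0:=100^{-1/\kappa}$. Let $\nu_\sigma$ be the law of
$r\cos(\phi)\,v$, with $\phi$ uniform on $[0,\pi]$. For $u\in L_2(\nu_\sigma)$,
define the Chebyshev coefficients $a_0(u)=\E[u(r\cos(\phi)v)]$ and
$a_l(u)=2\,\E[u(r\cos(\phi)v)\cos(l\phi)]$ for $l\geq 1$. Whenever the series
converges, let
\[
D_\sigma(u)=\frac1r\sum_{l\geq 1}T_l'(0)\,a_l(u),
\]
where $T_l$ is the Chebyshev polynomial of degree $l$. The number $D_\sigma(u)$
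depends only on the values of $u$ on the segment, and not on the data
distribution.

\begin{lemma}\label{lem:segment}
  Let $k$ be the Gaussian kernel, let $\sigma=(v,r)$ be a segment, and let
  $s\in[\kappa,1]$. Suppose that $\nu\geq q\,\nu_\sigma$ for some $q\in(0,1]$.
  \begin{enumerate}
    \item[(i)] If $\norm{u}_s<\infty$, then $D_\sigma(u)$ is well defined, and
        $|D_\sigma(u)|\leq 4(qr^2)^{(s-1)/2}\norm{u}_s$.
    \item[(ii)] If $h\in H$, then $D_\sigma(h)=\partial_vh(0)$, and
        $|h(zv)-h(0)|\leq 8q^{(s-1)/2}r^s\norm{h}_s$ for all $z\in[-r,r]$.
    \item[(iii)] The covariance operator $\Sigma_\sigma$ of $\nu_\sigma$
        satisfies $\tr(\Sigma_\sigma^s)\leq 2$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The kernel has the expansion
  \begin{equation}\label{eq:features}
  k(x,x')=e^{-\norm{x}^2/2}\,e^{-\norm{x'}^2/2}\sum_{j\geq 0}\frac{\inner{x,x'}^j}{j!} .
  \end{equation}
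  Hence any $h\in H$ satisfies $h(zv)=e^{-z^2/2}\sum_jc_jz^j/\sqrt{j!}$, with
  $\sum_jc_j^2\leq\norm{h}_H^2$. By Cauchy-Schwarz, this is an entire function
  of $z$, with modulus at most $e^{(\operatorname{Im}z)^2}\norm{h}_H$. We bound
  its Chebyshev coefficients by Bernstein's classical argument. After
  substituting $z=r(\zeta+1/\zeta)/2$, the Laurent coefficient of $\zeta^l$ is
  $a_l(h)/2$. On the circle $|\zeta|=1/r$ we have
  $|\operatorname{Im}z|\leq 1/2$, so Cauchy's estimate gives
  \begin{equation}\label{eq:cheb}
  |a_l(h)|\leq 2e^{1/4}r^l\norm{h}_H\leq 3r^l\norm{h}_H\qquad(l\geq 1).
  \end{equation}
  We also have
  $|a_l(u)|\leq\sqrt2\norm{u}_{L_2(\nu_\sigma)}\leq\sqrt{2/q}\,\norm{u}_{L_2(\nu)}$.
  Bessel's inequality, applied in $H$ and in $L_2(\nu)$, now gives
  $\sum_i\mu_ia_l(e_i)^2\leq 9r^{2l}$ and $\sum_ia_l(e_i)^2\leq 2/q$. By
  H\"older's inequality, $\sum_i\mu_i^sa_l(e_i)^2\leq 9q^{s-1}r^{2ls}$, and so
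  $|a_l(u)|\leq 3q^{(s-1)/2}r^{ls}\norm{u}_s$. Since $r^s\leq 0.01$,
  \begin{equation}\label{eq:sum}
  \sum_{l\geq 1}l\,|a_l(u)|\leq 4q^{(s-1)/2}r^s\norm{u}_s .
  \end{equation}
  As $|T_l'(0)|\leq l$, this proves (i).

  For $h\in H$ we have $h(zv)=\sum_{l\geq 0}a_l(h)T_l(z/r)$ on $[-r,r]$, and by
  \eqref{eq:cheb} the series can be differentiated term by term. Together with
  $|T_l|\leq 1$ and \eqref{eq:sum}, this proves (ii).

  Finally, Parseval's identity gives
  $\inner{h,\Sigma_\sigma h}_H=a_0(h)^2+\frac12\sum_{l\geq 1}a_l(h)^2$. Thus
  $\Sigma_\sigma$ is a sum of positive rank-one operators, whose norms are at
  most $1$ for $l=0$ and $5r^{2l}$ for $l\geq 1$. For positive operators and
  $s\in(0,1]$, it holds that \citep{McC67}
  \begin{equation}\label{eq:trace}
  \tr\left((A+B)^s\right)\leq\tr(A^s)+\tr(B^s).
  \end{equation}
  Therefore $\tr(\Sigma_\sigma^s)\leq 1+5\sum_{l\geq 1}r^{2ls}\leq 2$.
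\end{proof}

The pairwise inequality comes from the following construction, which needs only
two input dimensions.

\begin{theorem}\label{thm:pair}
  Let $k$ be the Gaussian kernel on the unit ball of $\reals^2$ or of $\ell_2$.
  If an estimator attains $(R_\theta)$ with confidence $0.9$, then for all
  $\theta,\theta'\in\Theta$, with $b=\max\{\beta,\beta'\}$,
  \[
  R_\theta\cdot R_{\theta'}^{\frac{1-b}{b-\gamma}}\geq c\,n^{-\frac{1-\gamma}{\alpha}} .
  \]
\end{theorem}
\begin{proof}
  The sample will lie on a very short diagonal segment, along which the labels
  have a steep slope. An estimator which fits this slope must also be steep
  along one of the two axes. That axis may carry unseen mass on which the labels
  vanish.

  Let $v_1,v_2$ be orthonormal and let $v_0=(v_1+v_2)/\sqrt2$. Set
  \[
  q=\frac{1}{6n},\qquad r=r_0\,q^{\frac{1-\alpha}{2\alpha}},\qquad
  \rho=qr^2=r_0^2\,(6n)^{-1/\alpha},
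  \]
  and let $t\in(0,\rho]$ be a free parameter, so that $\sqrt t\leq r\leq r_0$. We
  use three short segments $\sigma_i=(v_i,\sqrt t)$, $i=0,1,2$, and two long
  segments $\bar\sigma_i=(v_i,r)$, $i=1,2$. With $B=t^{(b-1)/2}$, let
  \[
  f_1(x)=B\inner{v_2,x}e^{-\norm{x}^2/2},\qquad
  f_2(x)=B\inner{v_1,x}e^{-\norm{x}^2/2},\qquad f_0=f_1 .
  \]
  These functions agree on $\sigma_0$, and for $i=1,2$, the function $f_i$
  vanishes on $\bar\sigma_i$. By \eqref{eq:features}, $\norm{f_i}_H\leq B$. Let
  $P_i$ be the distribution with $y=f_i(x)$ and with the following marginal
  $\nu_i$:
  \begin{itemize}
    \item $\nu_0=\nu_{\sigma_0}$.
    \item $\nu_i=(1-3q)\,\nu_{\sigma_0}+q\,(\nu_{\sigma_1}+\nu_{\sigma_2}+\nu_{\bar\sigma_i})$
        for $i=1,2$.
  \end{itemize}

  We first verify that $P_0\in\Pcal_{\theta'}$ and $P_1,P_2\in\Pcal_\theta$. On
  the support of $\nu_i$ we have $|f_i|\leq B\sqrt t=t^{b/2}\leq 1$, so the labels
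  are in $[-1,1]$. Moreover, $\norm{f_i}_b\leq(B\sqrt t)^{1-b}B^b=1$, which gives
  the source condition for both $\beta$ and $\beta'$. Each $\nu_i$ is a mixture
  of at most four segments, so the capacity condition holds with constant $8$,
  by \lemref{lem:segment}(iii) and \eqref{eq:trace}. For the embedding
  condition, note that every segment in $\nu_1$ or $\nu_2$ has mass at least $q$
  and half-length at most $r$, and that
  $q^{(\alpha-1)/2}r^\alpha=r_0^\alpha\leq 0.01$. By \lemref{lem:segment}(ii),
  any $h\in H$ is within $0.08\norm{h}_\alpha$ of $h(0)$ on the entire support.
  Hence
  \[
  \norm{h}_{L_\infty(\nu_i)}\leq\norm{h}_0+0.16\norm{h}_\alpha\leq 2\norm{h}_\alpha ,
  \]
  and by density the same holds for every $u$ with $\norm{u}_\alpha<\infty$. The
  argument for $\nu_0$ and $\alpha'$ is identical, since its only segment has
  mass $1$ and $t^{\alpha'/2}\leq 0.01$.

  Next, let $g$ be a measurable function, and let $\Delta_i(g)$ be the norm
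  $\norm{g-f_i}_\gamma$ computed under $\nu_i$. Suppose that all three are
  finite, so that $g$ has a finite $\gamma$-norm under each $\nu_i$. Functions in
  $H$ are smooth on the plane spanned by $v_1,v_2$. So by
  \lemref{lem:segment}(ii), the identities
  \[
  \sqrt2\,D_{\sigma_0}=D_{\sigma_1}+D_{\sigma_2},\qquad
  D_{\sigma_1}=D_{\bar\sigma_1},\qquad D_{\sigma_2}=D_{\bar\sigma_2}
  \]
  hold on $H$. By \lemref{lem:segment}(i), the functionals in the first two
  identities are continuous in the $\gamma$-norm of $\nu_1$, and those in the
  third are continuous in the $\gamma$-norm of $\nu_2$. By density, all three
  identities hold at $g$, and so
  $\sqrt2D_{\sigma_0}(g)=D_{\bar\sigma_1}(g)+D_{\bar\sigma_2}(g)$. Since
  $\sqrt2D_{\sigma_0}(f_0)=B$ and $D_{\bar\sigma_i}(f_i)=0$, we obtain
  \begin{align}
  B&=\sqrt2\,D_{\sigma_0}(f_0-g)+D_{\bar\sigma_1}(g-f_1)+D_{\bar\sigma_2}(g-f_2)\notag\\
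  &\leq 4\sqrt2\,t^{(\gamma-1)/2}\Delta_0(g)
  +4\rho^{(\gamma-1)/2}\left(\Delta_1(g)+\Delta_2(g)\right),\label{eq:det}
  \end{align}
  where the last step is \lemref{lem:segment}(i) again.

  Now run the estimator on a sample from $P_0$. The event
  $\Delta_0(\hat f)^2>R_{\theta'}$ has probability at most $0.1$. For $i=1,2$ we
  have $P_i\geq(1-3q)P_0$, and hence $P_i^n\geq\frac12P_0^n$. So the event
  $\Delta_i(\hat f)^2>R_\theta$, which has probability at most $0.1$ under $P_i$,
  has probability at most $0.2$ under $P_0$. Some output $g$ therefore avoids
  all three events. Squaring \eqref{eq:det} for this $g$ gives
  \begin{equation}\label{eq:tradeoff}
  t^{b-1}\leq 64\,t^{\gamma-1}R_{\theta'}+128\,\rho^{\gamma-1}R_\theta
  \qquad\text{for all }t\in(0,\rho].
  \end{equation}
  In particular, applying this to the pair $(\theta,\theta)$ with $t=\rho$ shows
  that $R_\theta\geq\rho^{\beta-\gamma}/192$. For a general pair, let
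  $t_*=(128R_{\theta'})^{1/(b-\gamma)}$. There are two possibilities:
  \begin{itemize}
    \item If $t_*\leq\rho$, take $t=t_*$ in \eqref{eq:tradeoff}. The first term
        on the right is half of the left-hand side, so
        $\rho^{1-\gamma}t_*^{b-1}\leq 256R_\theta$.
    \item If $t_*>\rho$, then
        $\rho^{1-\gamma}t_*^{b-1}\leq\rho^{b-\gamma}\leq\rho^{\beta-\gamma}\leq 192R_\theta$.
  \end{itemize}
  In either case $R_\theta\geq\rho^{1-\gamma}t_*^{b-1}/256$. Substituting the
  values of $\rho$ and $t_*$ completes the proof.
\end{proof}

The second lower bound reflects the label noise. It is the usual hypercube
argument of Assouad, and we include it to check that it applies with bounded
labels and for every $\alpha\geq p$.

\begin{theorem}\label{thm:single}
  Let $k$ be the Gaussian kernel on the unit ball of $\ell_2$. If an estimator
  attains $(R_\theta)$ with confidence $0.9$, then
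  $R_\theta\geq c\,n^{-\frac{\beta-\gamma}{\beta+p}}$ for all $\theta\in\Theta$.
\end{theorem}
\begin{proof}
  Let $d=\lceil n^{p/(\beta+p)}\rceil$, $t=d^{-1/p}$ and
  $\epsilon=\sqrt{dt}\leq 1$. Let $\nu$ be uniform on the $2d$ points
  $\pm\epsilon v_j$, where $v_1,\ldots,v_d$ are orthonormal. A direct computation
  gives the following eigenfunctions in $L_2(\nu)$:
  \begin{itemize}
    \item The constant function, with eigenvalue at most $1$.
    \item The $d$ odd functions
        $\psi_j=\sqrt d\,(\mathbf{1}_{\epsilon v_j}-\mathbf{1}_{-\epsilon v_j})$,
        with eigenvalue $(1-e^{-2\epsilon^2})/(2d)\in[0.4t,t]$.
    \item The even functions with mean zero, with eigenvalue
        $(1-e^{-\epsilon^2})^2/(2d)\leq t$ of multiplicity $d-1$.
  \end{itemize}
  Thus $\sum_i\mu_i^p\leq 1+2dt^p=3$. By symmetry, $\sum_i\mu_i^\alpha e_i^2(x)$
  is the same at all $2d$ points, so it equals its mean
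  $\sum_i\mu_i^\alpha\leq 3$.

  Let $a=t^{\beta/2}/10$. For $\omega\in\{-1,1\}^d$, let
  $f_\omega=\frac{a}{\sqrt d}\sum_j\omega_j\psi_j$, and let $P_\omega$ have
  marginal $\nu$ and labels in $\{-1,1\}$ with conditional mean $f_\omega$. Since
  $\norm{f_\omega}_\beta^2\leq a^2(0.4t)^{-\beta}\leq 1$, we have
  $P_\omega\in\Pcal_\theta$.

  Flipping $\omega_j$ changes the conditional mean from $\pm a$ to $\mp a$ on a
  set of mass $1/d$. Bounding the Kullback-Leibler divergence of each label by
  the $\chi^2$ divergence, we see that the divergence between the two sample
  distributions is at most $\frac nd\cdot\frac{4a^2}{1-a^2}\leq 0.041$. By
  Pinsker's inequality, their total variation distance is at most $0.15$.

  Draw $\omega$ uniformly, and let $W$ be the fraction of indices $j$ with
  $\omega_j\inner{\hat f,\psi_j}_{L_2(\nu)}\leq 0$. Then
  $\E[W]\geq(1-0.15)/2\geq 0.4$, and since $W\leq 1$, we get
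  $\Pr(W\geq 1/4)\geq 0.2$. The same bound then holds for some fixed $\omega$.
  As $\norm{\hat f-f_\omega}_\gamma^2\geq t^{-\gamma}a^2W$, it follows that
  $R_\theta\geq t^{\beta-\gamma}/400$. Finally,
  $t\geq 2^{-1/\kappa}n^{-1/(\beta+p)}$.
\end{proof}

For the upper bound, let $L=\log(3n/\delta)$. Given instances $x_1,\ldots,x_m$,
let $\hat\Sigma$ be their empirical covariance operator, and define the
\emph{empirical seminorm} of $h\in H$ by
$|h|^2=\inner{h,\hat\Sigma^{1-\gamma}h}_H$. We compare it with the power norm
through a standard concentration step (see \citet{PRB18} and \citet{FS20} for
similar arguments).

\begin{lemma}\label{lem:compare}
  Let $P\in\Pcal_\theta$, $m\leq n$ and $\tau=(CL/m)^{1/\alpha}$, for a large
  enough $C$. With probability at least $1-\delta/100$ over $m$ i.i.d.\
  instances, all $h\in H$ satisfy
  \[
  \norm{h}_\gamma^2\leq 2|h|^2+2\tau^{1-\gamma}\norm{h}_H^2
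  \qquad\text{and}\qquad
  |h|^2\leq 2\norm{h}_\gamma^2+2\tau^{1-\gamma}\norm{h}_H^2 .
  \]
\end{lemma}
\begin{proof}
  We use the following consequence of \citet[Lemma 1]{Oli10}. If
  $z,z_1,\ldots,z_m$ are i.i.d.\ vectors with $\norm{z}^2\leq A$ almost surely
  and $\norm{\E[z\otimes z]}\leq 1$, then for a universal $c_0>0$,
  \[
  \Pr\left(\Big\|\frac1m\sum_{i=1}^mz_i\otimes z_i-\E[z\otimes z]\Big\|>\frac12\right)
  \leq 4m^2e^{-c_0m/A}.
  \]
  The bound does not involve the dimension, so it extends to separable Hilbert
  spaces by finite-dimensional projection. Take
  $z=(\Sigma+\tau)^{-1/2}k(x,\cdot)$. By the embedding condition,
  $\norm{z}_H^2=\sum_i\frac{\mu_i}{\mu_i+\tau}e_i^2(x)\leq K\tau^{-\alpha}$
  almost surely. Hence, with the stated probability,
  $\Sigma\preceq 2(\hat\Sigma+\tau)$ and $\hat\Sigma\preceq 2(\Sigma+\tau)$. The
  lemma follows because $x\mapsto x^{1-\gamma}$ is operator monotone, and
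  $(x+\tau)^{1-\gamma}\leq x^{1-\gamma}+\tau^{1-\gamma}$.
\end{proof}

Our estimator applies block thresholding \citep{Cai99} to the spectrum of the
kernel matrix. Besides the usual test against the noise level, it uses a second
test, which keeps a block only if one of the target rates requires it. By
\eqref{eq:pair}, every block passing both tests has an affordable RKHS norm.

\begin{theorem}\label{thm:upper}
  For any kernel, any feasible $(R_\theta)$ and any $\delta\in(0,1)$, there is an
  estimator which attains $(CL^CR_\theta)$ with confidence $1-\delta$.
\end{theorem}
\begin{proof}
  We write $A\lesssim A'$ for $A\leq CL^CA'$. Let $M$ be the smallest odd integer
  that is at least $4L$. If $n<M$, we return zero, whose error is at most
  $1\leq nR_\theta\lesssim R_\theta$ by \eqref{eq:single}. Otherwise, we form $M$
  disjoint groups of $m=\lfloor n/M\rfloor$ examples, so that $n\lesssim m$. We
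  compute a candidate from each group, and select one of them at the end.

  \medskip\noindent\emph{The candidate.} Given a group $(x_i,y_i)_{i=1}^m$,
  define $S:H\to\reals^m$ by $(Sh)_i=h(x_i)/\sqrt m$, so that $\hat\Sigma=S^*S$.
  Let $Y=(y_i/\sqrt m)_{i=1}^m$, and set
  \[
  J=\lceil\log_2(n)/\kappa\rceil,\qquad Z=100(J+1),\qquad t_j=2^{-j}\quad(j=0,\ldots,J).
  \]
  Let $\Pi_j$ and $Q_j$ be the spectral projections of $SS^*$ and of $S^*S$,
  respectively, for the interval $(t_j/2,t_j]$. They have the same rank $d_j$,
  and $SQ_j=\Pi_jS$. For any $h\in H$,
  \begin{equation}\label{eq:block}
  |Q_jh|^2\leq 2t_j^{-\gamma}\norm{\Pi_jSh}^2
  \qquad\text{and}\qquad
  \norm{Q_jh}_H^2\leq 2t_j^{-1}\norm{\Pi_jSh}^2 .
  \end{equation}
  Let $h_j$ be the unique element of the range of $Q_j$ with $Sh_j=\Pi_jY$, and
  let $s_j=\norm{\Pi_jY}$ and $N_j=Zd_j/m$. We \emph{keep} block $j$ if it passes
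  both of the following tests:
  \begin{itemize}
    \item[(A)] $s_j^2>4N_j$.
    \item[(B)] There is some $\theta'\in\Theta$ for which
        $R_{\theta'}\,t_j^\gamma<s_j^2\leq 4Z\,t_j^{\beta'}$.
  \end{itemize}
  The candidate $\tilde f$ is the sum of $h_j$ over the kept blocks.

  \medskip\noindent\emph{A likely event.} Fix $\theta\in\Theta$ and
  $P\in\Pcal_\theta$. Write $f=f_P$, $F=(f(x_i)/\sqrt m)_{i=1}^m$, $\xi=Y-F$ and
  $\eta=n^{-(1-\gamma)/\alpha}$. For $t>0$, let
  $w_t=\sum_{i:\mu_i>t}\inner{f,e_i}_{L_2(\nu)}e_i$. The source condition gives
  \begin{equation}\label{eq:approx}
  \norm{f-w_t}_0^2\leq t^\beta,\qquad
  \norm{f-w_t}_\gamma^2\leq t^{\beta-\gamma},\qquad
  \norm{w_t}_H^2\leq t^{\beta-1}.
  \end{equation}
  We will compare $\tilde f$ with $w=w_\lambda$, where
  $\lambda=R_\theta^{1/(\beta-\gamma)}$. By \eqref{eq:single}, $\lambda\geq t_J$.
  By \eqref{eq:approx}, and by \eqref{eq:pair} with $\theta'=\theta$,
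  \begin{equation}\label{eq:w}
  \norm{f-w}_\gamma^2\leq R_\theta\qquad\text{and}\qquad\eta\norm{w}_H^2\leq R_\theta .
  \end{equation}

  We need four moment bounds. First, $\E\norm{F-Sw}^2\leq\lambda^\beta$. Second,
  since $\norm{\Pi_jS}^2\leq t_j$,
  \[
  \E\norm{\Pi_jF}^2\leq 2t_j\norm{w_{t_j}}_H^2+2\,\E\norm{F-Sw_{t_j}}^2\leq 4t_j^\beta .
  \]
  Third, given the instances, the coordinates of $\xi$ are independent and
  centered with variance at most $1/m$, so the conditional mean of
  $\norm{\Pi_j\xi}^2$ is at most $d_j/m$. Fourth, by concavity of
  $A\mapsto\tr(A(A+t_j)^{-1})$,
  \[
  \E[d_j]\leq 3\,\E\tr\left(\hat\Sigma(\hat\Sigma+t_j)^{-1}\right)
  \leq 3\sum_i\frac{\mu_i}{\mu_i+t_j}\leq 3Kt_j^{-p}.
  \]
  By Markov's inequality and a union bound, with probability at least
  $1-(8(J+1)+1)/Z\geq 0.91$, we have for all $j$
  \begin{equation}\label{eq:event}
  \norm{F-Sw}^2\leq Z\lambda^\beta,\qquad
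  \norm{\Pi_jF}^2\leq Zt_j^\beta,\qquad
  \norm{\Pi_j\xi}^2\leq N_j\leq\frac{KZ^2t_j^{-p}}{m}.
  \end{equation}
  We assume this event in the next two steps. If block $j$ passes (A), then
  $\norm{\Pi_j\xi}<s_j/2$, and therefore
  \begin{equation}\label{eq:passA}
  \frac{s_j}{2}\leq\norm{\Pi_jF}\leq\frac{3s_j}{2}
  \qquad\text{and}\qquad 4N_j<s_j^2\leq 4Zt_j^\beta .
  \end{equation}

  \medskip\noindent\emph{The RKHS norm.} Suppose that block $j$ is kept. Let
  $\theta'$ be as in (B), and let $b=\max\{\beta,\beta'\}$. By (B) and
  \eqref{eq:passA}, $R_{\theta'}t_j^\gamma<s_j^2\leq 4Zt_j^b$, so
  $t_j^{b-\gamma}>R_{\theta'}/(4Z)$. Using \eqref{eq:block} and then
  \eqref{eq:pair},
  \[
  \eta\norm{h_j}_H^2\leq 8Z\eta\,t_j^{b-1}
  \leq 8Z\eta\left(\frac{4Z}{R_{\theta'}}\right)^{\frac{1-b}{b-\gamma}}
  \leq 8Z(4Z)^{1/\kappa}R_\theta .
  \]
  The $J+1$ blocks are orthogonal, so
  \begin{equation}\label{eq:hnorm}
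  \eta\norm{\tilde f}_H^2\lesssim R_\theta .
  \end{equation}

  \medskip\noindent\emph{The empirical error.} Let
  $E_j=\norm{\Pi_j(S\tilde f-F)}^2$. Each block is of one of three kinds:
  \begin{itemize}
    \item If it fails (A), then $\norm{\Pi_jF}\leq s_j+\sqrt{N_j}\leq 3\sqrt{N_j}$.
        So $E_j=\norm{\Pi_jF}^2\leq 9\min\{N_j,Zt_j^\beta\}$.
    \item If it is kept, then
        $E_j=\norm{\Pi_j\xi}^2\leq N_j=\min\{N_j,Zt_j^\beta\}$ by
        \eqref{eq:passA}.
    \item If it passes (A) and fails (B), then the condition in (B) fails for
        $\theta'=\theta$. Its right inequality holds by \eqref{eq:passA}, so
        $s_j^2\leq R_\theta t_j^\gamma$. Hence
        $E_j=\norm{\Pi_jF}^2\leq\frac94R_\theta t_j^\gamma$.
  \end{itemize}
  For all $t>0$, \eqref{eq:single} gives
  \[
  t^{-\gamma}\min\{t^{-p}/m,\,t^\beta\}\leq m^{-\frac{\beta-\gamma}{\beta+p}}\lesssim R_\theta .
  \]
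  Together with \eqref{eq:event}, this shows that
  $t_j^{-\gamma}E_j\lesssim R_\theta$ in all three cases. For the blocks with
  $t_j\geq\lambda$, \eqref{eq:block} then yields
  \[
  |Q_j(\tilde f-w)|^2\leq 4t_j^{-\gamma}E_j+4\lambda^{-\gamma}\norm{F-Sw}^2\lesssim R_\theta .
  \]
  Let $Q=I-\sum_{j:t_j\geq\lambda}Q_j$. Since $\lambda\geq t_J$, the spectrum of
  $\hat\Sigma$ on the range of $Q$ lies in $[0,\lambda]$, so
  $|Qw|^2\leq\lambda^{1-\gamma}\norm{w}_H^2\leq R_\theta$. Also, $Q\tilde f$ is
  the sum of the kept blocks with $t_j<\lambda$. By \eqref{eq:block} and
  \eqref{eq:passA}, each of them satisfies
  $|h_j|^2\leq 8Zt_j^{\beta-\gamma}\leq 8ZR_\theta$. Summing over the blocks, we
  conclude that $|\tilde f-w|^2\lesssim R_\theta$.

  Now apply \lemref{lem:compare} to $h=\tilde f-w$, noting that
  $\tau^{1-\gamma}\lesssim\eta$. Using \eqref{eq:w} and \eqref{eq:hnorm}, we get
  that with probability at least $0.9$,
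  \begin{equation}\label{eq:good}
  \norm{\tilde f-f}_\gamma^2+\eta\norm{\tilde f}_H^2\leq CL^CR_\theta .
  \end{equation}

  \medskip\noindent\emph{Selecting a candidate.} We use a variant of the
  median-distance rule (see \citet{HS16}). Let $\tilde f_1,\ldots,\tilde f_M$ be
  the candidates, and from now on let $|\cdot|$ be the empirical seminorm of all
  $n$ instances. Let $\mathcal{I}$ be the set of indices $i$ for which
  $\norm{\tilde f_i}_H$ is at most the median of the $M$ RKHS norms. We return
  the candidate $\hat f=\tilde f_i$ which minimizes
  $\operatorname{median}_l|\tilde f_i-\tilde f_l|$ over $i\in\mathcal{I}$.

  Call a candidate good if it satisfies \eqref{eq:good}. By Hoeffding's
  inequality, a strict majority of the candidates are good, except with
  probability $e^{-0.32M}\leq\delta/2$. Assume this, and assume the event of
  \lemref{lem:compare} for the whole sample. That event covers all $h\in H$,
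  including data-dependent ones.

  Any two strict majorities intersect. Hence $\mathcal{I}$ contains a good
  candidate, and some good candidate has RKHS norm at least the median. The
  latter gives $\eta\norm{\hat f}_H^2\lesssim R_\theta$. By the second inequality
  in \lemref{lem:compare}, any two good candidates satisfy
  $|\tilde f_i-\tilde f_l|^2\lesssim R_\theta$. So a good member of $\mathcal{I}$
  has squared median distance $\lesssim R_\theta$, and thus so does $\hat f$. It
  follows that $|\hat f-\tilde f_l|^2\lesssim R_\theta$ for some good
  $\tilde f_l$. The first inequality in \lemref{lem:compare} turns this into
  $\norm{\hat f-\tilde f_l}_\gamma^2\lesssim R_\theta$, and the triangle
  inequality gives $\norm{\hat f-f}_\gamma^2\lesssim R_\theta$.
\end{proof}

It remains to put the three bounds together.

\begin{proof}[Proof of \thmref{thm:main}]
  Part (b) is \thmref{thm:upper}. For part (a), \thmref{thm:pair} and
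  \thmref{thm:single} give \eqref{eq:pair} and \eqref{eq:single} with their
  right-hand sides multiplied by some $c\leq 1$, and \thmref{thm:pair} also holds
  on the disc. Since $(1-b)/(b-\gamma)\geq 0$, replacing every $R_\theta$ by
  $R_\theta/c$ multiplies both left-hand sides by at least $1/c$. Thus any
  $C\geq 1/c$ has the required property.
\end{proof}

\end{document}
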